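# A Short Proof of Exponential Complexity for Hazard Rate Twisting in the GI/G/1 Queue

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study importance sampling for the waiting time tail $\mathbb P(W>x)$ of a GI/G/1 queue with Pareto or heavy-tailed Weibull service times, when the service hazard rate is multiplied by a factor $\theta(x)\le\theta_0<1$ and the interarrival times are left unchanged. Asmussen, Kroese and Rubinstein showed that the resulting estimator cannot be polynomial. We prove that its second moment grows at least exponentially in $x$, by applying the Cauchy–Schwarz inequality to one explicit event. Their exponential moment condition on the interarrival times is not needed. Small changes of the event cover the regenerative estimator, and show that in a stable queue the non-regenerative estimator has infinite variance at every level.

**Key Words** ALGORITHMIC COMPLEXITY, GI/G/1 QUEUE, HAZARD RATE TWISTING, IMPORTANCE SAMPLING, PARETO DISTRIBUTION, RANDOM WALK, RARE EVENT, WEIBULL DISTRIBUTION

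## 1 Introduction

The subject of this note is the failure of a natural importance sampling (IS) scheme for level crossing probabilities of heavy-tailed random walks.

Hazard rate twisting [6] is efficient for the M/G/1 queue, where the waiting time is a geometric sum. For the GI/G/1 queue one may instead twist the service times in the underlying random walk until its drift is nonnegative, and run the walk until it exceeds $x$. A truncated scheme of this kind works for Weibull-type tails [4]. The main theorem of Asmussen, Kroese and Rubinstein [1, Theorem 6.1] says that the untruncated scheme is never polynomial for Pareto service times, provided the interarrival times have an exponential moment. Theorems 6.2 and 6.3 of [1] state the same for the regenerative estimator and for Weibull service times.

Bassamboo, Juneja and Zeevi [2] later ruled out asymptotic optimality of every state-independent change of measure for the regenerative problem with polynomial-like tails. Their class of sampling distributions is much larger, but it contains crude Monte Carlo, so their conclusion cannot be one of exponential growth. Efficient algorithms have since been obtained by state-dependent sampling [3] and by decomposing the rare event [7].

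The proof in [1] first expresses the second moment exactly in terms of a third Pareto law. It then bounds the distribution of the passage time under that law, using a large deviations estimate for the interarrival times, a comparison between Pareto indices and the negative drift. None of these steps is needed below. We use only that the twist makes a service time above a suitable fixed level at least twice as likely. As a result, the sampling probability of a long run of small steps is exponentially smaller than the *square* of its true probability, and Cauchy–Schwarz finishes the proof.

The idea of a late crossing by one big jump is taken from [1]. That paths neglected by the sampler can ruin its variance is a theme of [5], and inequality (2) below is classical. The contribution here is the choice of an event for which (2) does all the work.

Section 2 fixes the notation. Section 3 proves the main theorem, for Pareto and Weibull tails at once. Section 4 treats the regenerative estimator and the infinite variance. The proofs do not rely on any of the papers cited.

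## 2 Preliminaries

### 2.1 Heavy tails and twisting

Let $S_n=X_1+\cdots+X_n$ with $X_k=U_k-T_k$. The $U_k$ are i.i.d. with density $f$ and tail

$$\overline F(u)=(1+u)^{-\alpha}\quad(\alpha>1)\qquad\text{or}\qquad \overline F(u)=\mathrm e^{-u^\beta}\quad(0<\beta<1).$$

The $T_k$ are i.i.d. real random variables, independent of the $U_k$, and otherwise arbitrary. We write $U,T,X$ for generic copies and put

$$\tau=\inf\{n\ge1:S_n>x\},\qquad \tau_-=\inf\{n\ge 1:S_n\le0\}.$$

In a stable queue, $\mathbb P(W>x)=\mathbb P(\tau<\infty)$.

The symbol $\mathrm e^{-\mathrm o(x)}$ denotes a positive function whose logarithm is $\mathrm o(x)$. Both $\overline F$ and $f$ are of this form. Since $\mathbb P(X>x)\ge\mathbb P(|T|\le b)\,\overline F(x+b)$ for every $b$, also

$$\mathbb P(X>x)=\mathrm e^{-\mathrm o(x)}.\tag{1}$$

For $\theta>0$, let $F_\theta$ be the distribution with tail $\overline F^{\,\theta}$, and $f_\theta$ its density. Under $\mathbb P_\theta$ the $U_k$ have distribution $F_\theta$ and the $T_k$ are unchanged.

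We consider $\theta=\theta(x)\le\theta_0$ for a fixed $\theta_0<1$. This covers the setting of [1], where $\mathbb EU<\mathbb ET<\infty$ and $\theta_0$ is the value giving zero drift. In the Pareto case, the IS parameter of [1] is $\alpha_*=\theta\alpha$. Its restriction $\alpha_*\le\alpha_0=1+1/\mathbb ET$ reads $\theta\le\theta_0=\alpha_0/\alpha$, and $\theta_0<1$ because $\mathbb ET>1/(\alpha-1)$.

### 2.2 Rare events simulation

The IS estimator of $\mathbb P(\tau<\infty)$ and the regenerative estimator of $\mathbb P(\tau<\tau_-)$ are, respectively,

$$Z=I(\tau<\infty)\prod_{k=1}^{\tau}\frac{f(U_k)}{f_\theta(U_k)},\qquad Z^s=Z\,I(\tau<\tau_-).$$

An unbiased estimator of $z(x)$ is *polynomial* if its relative error (standard deviation divided by $z(x)$) is $\mathrm o(z(x)^{-\delta})$ for all $\delta>0$. Both of our probabilities lie between $\mathbb P(X>x)$ and $1$, so $z(x)^{-\delta}=\mathrm e^{\mathrm o(x)}$ by (1). A second moment of at least $\mathrm e^{\eta x}$, $\eta>0$, makes the squared relative error at least $\mathrm e^{\eta x}-1$, and so excludes polynomiality.

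Suppose that an event $A$ depends only on the first $m$ steps $(U_k,T_k)$, and that $\tau=m$ on $A$. On $A$, the estimator $Z$ is then the likelihood ratio of these steps, so $\mathbb P(A)=\mathbb E_\theta[Z;A]$. By Cauchy–Schwarz,

$$\mathbb E_\theta[Z^2;A]\ \ge\ \frac{\mathbb P(A)^2}{\mathbb P_\theta(A)}.\tag{2}$$

## 3 Exponential complexity for $\mathbb P(\tau<\infty)$

The following result contains Theorem 6.1 of [1] and the first half of its Theorem 6.3.

**Theorem 3.1** *Let $F$ be Pareto or Weibull as in Section 2.1, and let $0<\theta_0<1$. There is an $\eta>0$ such that $\mathbb E_\theta Z^2\ge \mathrm e^{\eta x}$ for all large $x$, uniformly in $0<\theta\le\theta_0$. Hence no choice of $\theta(x)\le\theta_0$ makes $Z$ polynomial.*

*Proof.* Fix $a$ so large that $\overline F(a)^{\theta_0}\ge2\overline F(a)$. Then $F(a)^2>1-2\overline F(a)\ge F_{\theta_0}(a)$, so we can fix $b$ with

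$$q:=\mathbb P(|T|\le b)\,\frac{F(a)^2}{F_{\theta_0}(a)}>1 .$$

Call step $k$ *small* if $U_k\le a$ and $|T_k|\le b$. Let $p$ and $p_\theta$ be the probabilities of this under $\mathbb P$ and $\mathbb P_\theta$. Since $F_\theta(a)\le F_{\theta_0}(a)$, we have $p^2/p_\theta\ge q$.

Put $n=\lfloor x/(a+b)\rfloor$ and

$$A=\{\text{steps }1,\dots,n\text{ are small},\ X_{n+1}>2x\}.$$

On $A$ we have $|S_k|\le x$ for $k\le n$ and $S_{n+1}>x$, so $\tau=n+1$. Also $\mathbb P(A)=p^n\,\mathbb P(X>2x)$ and $\mathbb P_\theta(A)\le p_\theta^n$. By (2) and (1),

$$\mathbb E_\theta Z^2\ \ge\ q^n\,\mathbb P(X>2x)^2\ =\ q^{x/(a+b)}\,\mathrm e^{-\mathrm o(x)},$$

and the right-hand side does not depend on $\theta$. □

## 4 Two variations on the argument

We keep $a,b,q,p,p_\theta$ and the notion of a small step from the preceding proof.

### 4.1 The regenerative estimator

Here the walk must also stay positive, which is arranged by an initial jump to the middle of $(0,x]$. As we recall it, paths with two large jumps also underlie the argument of [2], and we claim no novelty for them. The next result contains Theorem 6.2 of [1] and the second half of its Theorem 6.3.

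**Theorem 4.1** *Theorem 3.1 remains true with $Z^s$ in place of $Z$.*

*Proof.* Put $n=\lfloor x/(3(a+b))\rfloor$ and

$$A=\{x/3<X_1\le2x/3,\ \text{steps }2,\dots,n+1\text{ are small},\ X_{n+2}>x\}.$$

On $A$ we have $0<S_k\le x$ for $1\le k\le n+1$ and $S_{n+2}>x$. Thus $\tau=n+2<\tau_-$ and $Z^s=Z$ on $A$. Since $\mathbb P_\theta(A)\le p_\theta^n$, inequality (2) gives

$$\mathbb E_\theta (Z^s)^2\ \ge\ q^n\,\mathbb P(x/3<X\le2x/3)^2\,\mathbb P(X>x)^2 .$$

The density $f$ is decreasing, so for large $x$

$$\mathbb P(x/3<X\le 2x/3)\ \ge\ \mathbb P(|T|\le b)\,\mathbb P(x/3+b<U\le 2x/3-b)\ \ge\ \mathbb P(|T|\le b)f(x).$$

Together with (1), this yields $\mathbb E_\theta (Z^s)^2\ge q^{x/(3(a+b))}\,\mathrm e^{-\mathrm o(x)}$, uniformly in $\theta\le\theta_0$. □

**Remark 4.1** This also closes a gap in the preprint version of [1]. The proof of Theorem 6.2 there bounds the probability of an event contained in $\{\tau_->k-1\}$ from below by a quantity that tends to $1$ as $k=x\to\infty$. Under the negative drift measure used there, that probability tends to $0$. □

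### 4.2 Infinite variance

When the drift is negative, the run of small steps can be made arbitrarily long with $x$ fixed. The following conclusion is not stated in [1]. Under the assumptions made there, it can also be obtained by letting $k\to\infty$ in the proof of Theorem 6.1.

**Proposition 4.1** *Let $F$ be Pareto or Weibull as in Section 2.1, and assume $\mathbb E|T|<\infty$ and $\mathbb EU<\mathbb ET$. Then $\mathbb E_\theta Z^2=\infty$ for every $x\ge0$ and every $0<\theta<1$.*

*Proof.* Take $\theta_0=\theta$. Increasing $b$ preserves $q>1$, so we may assume $\mathbb E[T\mid |T|\le b]>\mathbb EU$. Under $\mathbb P$, an increment conditioned to be small then has negative mean.

A random walk with these conditioned increments tends to $-\infty$. Hence there is a fixed time at which it attains its overall maximum with positive probability. The increments after that time are a copy of the original ones, so the probability $\pi$ that this walk never exceeds $0$ is positive.

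For any $n$, let

$$A=\{\text{steps }1,\dots,n\text{ are small},\ S_1,\dots,S_n\le0,\ X_{n+1}>x+n(a+b)\}.$$

Then $\tau=n+1$ on $A$. Moreover, $\mathbb P(A)\ge\pi p^n\,\mathbb P(X>x+n(a+b))$ and $\mathbb P_\theta(A)\le p_\theta^n$. By (2) and (1),

$$\mathbb E_\theta Z^2\ \ge\ \pi^2q^n\,\mathbb P\big(X>x+n(a+b)\big)^2\ =\ q^n\,\mathrm e^{-\mathrm o(n)}.$$

Now let $n\to\infty$. □
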